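# Sharp Memorization Thresholds for Higher-Order Langevin Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sterling, Bugallo and Tirer observed that diffusion models built on higher-order Langevin dynamics (HOLD) copy their training data less than first-order models do. The unconstrained empirical optimum cannot explain this, since it copies at every order. We prove two separations between orders, both with sharp exponents, for $N$ samples from a Hölder density on $\mathbb R^h$.

First, let the network be an arbitrary function of the state that sees diffusion time only to relative precision $N^{-c}$, and train it to its global optimum. The first-order model memorizes for every $c>0$. HOLD of order $n\ge2$ memorizes if $c>\frac{2n-3}{(2n-1)h}$, and generates fresh samples if $c$ is below this value.

Second, under gradient flow with a Matérn kernel of smoothness $\nu$, HOLD memorizes at training time $N^{n+2\nu/h}$. If the auxiliary variables start at zero, this becomes $N^{1+n(n-1)/(2n-1)+2\nu/h}$. At a suitably low temperature, HOLD reaches the minimax rate as early as the standard model, and training $D$ times too long costs at most a factor $D^{1/(2n)}$ in that rate.

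## 1 Introduction

Diffusion models can reproduce their training samples [6], and the exact minimizer of their training loss does nothing else [7]. The usual remedy is early stopping. Experiments and kernel calculations indicate that copying begins at a training time roughly proportional to the sample size [8, 9]. Recent work describes the stages of training for kernels in high dimension [10, 11] and for a softmax network on Gaussian data [12]. Other work gives guarantees for early-stopped wide networks [13] and minimax rates for constrained score estimators [14, 15]. These analyses concern first-order diffusions.

Critically damped Langevin diffusion [2] and HOLD [3] attach a velocity and further auxiliary variables to the data. Sterling, Bugallo and Tirer [1] found that raising the order delays and weakens memorization at similar image quality. They related this to a low-pass filter between the score and the generated position. They also asked whether other filters could reduce memorization further at no cost in quality.

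Their analysis does not bound the probability of copying, and there are two obstacles to such a bound. By time reversal, the sampler driven by the exact empirical score ends on a training point at every order. Moreover, the augmented state depends on the data only through one linear statistic, which behaves like a first-order diffusion [4, 5]. Any advantage must therefore come from the interaction between the dynamics and a restricted learner.

In this paper, we identify two such interactions and compute their thresholds for the generated samples. The first turns limited resolution in diffusion time into smoothing in space, as in the velocity averaging of kinetic theory [16]. It works at the global optimum, with unlimited spatial capacity. The second is that a kernel must learn the empirical score separately for each value of the auxiliary variables. The sensitivity of kernels to uninformative inputs is known as a weakness [17]; we show that it can be confined to the scales at which memorization occurs. To our knowledge, these are the first proofs that raising the order reduces memorization by a trained model. They cover general linear filters, and so answer the question of [1] at the level of exponents.

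## 2 Background

### 2.1 Linear forward processes and HOLD

The state is $u=(x,v^{(1)},\dots,v^{(n-1)})\in(\mathbb R^h)^n$. Vectors in $\mathbb R^n$ and $n\times n$ matrices act blockwise. The forward process is
$$du_t=Fu_t\,dt+\ell\,G\,dB_t,\qquad v_0^{(j)}\overset{\rm iid}{\sim}\mathcal N(0,\alpha\ell^2I),$$
where $F$ is stable and $(F,G)$ is controllable. The auxiliary variables are redrawn whenever a data point is used. The temperature $\ell^2$ is called $L^{-1}$ in [1]. HOLD of order $n$ has
$$F=\sum_{i<n}\gamma_i(E_{i,i+1}-E_{i+1,i})-\xi E_{n,n},\qquad G=\sqrt{2\xi}\,E_{n,n},$$
with any positive $\gamma_i,\xi$. Order one is the Ornstein–Uhlenbeck process. We treat every pair $(F,G)$ when $\alpha>0$, and HOLD when $\alpha=0$.

The *roll-off* is $d=\min\{j\ge1:e_1^TF^{j-1}G\ne0\}\le n$. The filter from noise to position decays like frequency to the power $-d$. HOLD has $d=n$.

Given $x_0$, the state has law $\mathcal N(m_tx_0,\Sigma_t\otimes I)$, where $m_t=e^{Ft}e_1$. Put $\Gamma=\ell^2GG^T$ and
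$$\sigma_t^{-2}=m_t^T\Sigma_t^{-1}m_t,\qquad a_t=\sigma_t^2\Sigma_t^{-1}m_t,\qquad \Pi_t=\Sigma_t^{-1}-\sigma_t^{-2}a_ta_t^T.$$
Completing the square gives the reduction of [4, 5]:
$$u_t=m_ty+w,\qquad y=a_t^Tu_t=x_0+\sigma_tZ,\tag{1}$$
where $x_0$, $Z\sim\mathcal N(0,I)$ and the Gaussian remainder $w$ are independent.

### 2.2 Scores, sampling and memorization

Let $\varphi$ be the standard Gaussian density. Fix $0<\beta\le h/2$ and $M\ge2$. The class $\mathcal P_\beta$ consists of the densities $p=\rho\varphi$ with $1/M\le\rho\le M$ and $\|\rho\|_{C^\beta}\le M$. The training points $X_1,\dots,X_N$ are iid from $p\in\mathcal P_\beta$. We write $R=\log N$, and $r=N^{-1/h}$ for their typical spacing. The temperature may depend on $N$, with $r\le\ell\le1$. The parameters $h,n,F,G,\alpha$ are fixed.

Let $p_t$ be the law of $u_t$, let $q_\sigma=p*\mathcal N(0,\sigma^2I)$, and let $\zeta_\sigma=\sigma\nabla\log q_\sigma$. Thus $\zeta_\sigma(y)=-\mathbb E[Z\mid y]$. Hats denote the same objects for the empirical distribution $\hat p$. By (1),
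$$\hat p_t(u)=W_t(u)\,\hat q_{\sigma_t}(a_t^Tu),\qquad W_t(u)=\frac{\sigma_t^h\,e^{-u^T\Pi_tu/2}}{(2\pi)^{(n-1)h/2}(\det\Sigma_t)^{h/2}}.\tag{2}$$

The score is therefore $-\Pi_tu+a_t\hat\zeta_{\sigma_t}(a_t^Tu)/\sigma_t$. As in the mixed parametrization of [2], we supply the data-independent linear term, and a network $f_t(u)\in\mathbb R^h$ learns the rest. Up to an additive constant and a scalar weight, the denoising loss at time $t$ is
$$\mathcal L_t(f)=\tfrac12\int|f(u)-\hat\zeta_{\sigma_t}(a_t^Tu)|^2\,\hat p_t(u)\,du .$$

The sampler starts from the stationary law at $T=\log^2N$ and solves the reverse SDE
$$du_t=\big(Fu_t+\Gamma\Pi_tu_t-\sigma_t^{-1}\Gamma a_t\,[f_t(u_t)]\big)\,dt+\ell\,G\,d\bar B_t .$$
Here $[\cdot]$ is projection onto the ball of radius $R$. Similar clipping is used in [14], and it changes the true scores negligibly. The output $X_{\rm gen}$ is the final position, and $P_{\rm gen}$ is its law given the training set.

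**Definition.** The model *memorizes* if, for some $\delta>0$, its output can be coupled with a uniformly chosen training point $X$ so that $\mathbb P(|X_{\rm gen}-X|>rN^{-\delta})\to0$. It *generalizes* if the same holds for some $X\sim p$ independent of the training set.

The statistic Fmem of [1] is the fraction of outputs for which the ratio of distances to the nearest and second-nearest training points is below $\vartheta\in(0,1)$. Under memorization its mean tends to $1$. Under generalization it tends to $\vartheta^h$, the value for fresh data, because the rescaled training set is locally Poisson.

We use $\lesssim$ and $\asymp$ for bounds up to constants, and $\lessapprox$ for bounds up to powers of $\log N$.

## 3 Theoretical Analysis

### 3.1 HOLD prevents collapse when the network has finite time resolution

Divide $(0,T]$ into the blocks $\big(T(1+\varepsilon)^{-k-1},T(1+\varepsilon)^{-k}\big]$, $k\ge0$. The network is told the block but not the time within it. On each block $I$, let $f$ minimize $\int_I\mathcal L_t(f)\,dt$ over **all measurable functions** of $u$.

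**Theorem 1.** *Let $\alpha>0$, $\ell=1$ and $\varepsilon=N^{-c}$ with $c>0$. Put*
$$c_*=\frac{(2d-3)_+}{(2d-1)h}.$$
*The model memorizes if $c>c_*$ and generalizes if $c<c_*$.*

The proof is in Appendix A.4. The first-order model has $c_*=0$, so it always memorizes. HOLD generalizes on a range of $c$ that widens with $n$, without early stopping or any spatial regularization.

To see why, fix $u$ and let $t$ run through a block. The statistic $a_t^Tu$ moves at a speed set by the velocity, and sweeps out a segment of length about $\varepsilon t$. The optimum averages the empirical score along this segment. Training points become distinguishable when $\sigma_t\asymp t^{d-1/2}$ reaches $r$. If $\varepsilon t\gg r$ at that time, the segment passes many training points and their pulls cancel.

### 3.2 The order sets the exponent of the memorization time

We now give the network the exact time and limit its training instead. Let $\mathcal H$ be a reproducing kernel Hilbert space whose norm is equivalent to that of $H^s(\mathbb R^{nh};\mathbb R^h)$, where $s=nh/2+\nu$ and $\nu>0$. The Matérn kernel of smoothness $\nu$ is an example. For $\nu=1/2$ it is the Laplace kernel, which on the sphere has the same space as the ReLU neural tangent kernel [18].

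As in [10], each diffusion time has its own model. We obtain $f_t$ by running gradient flow on $\mathcal L_t$ in $\mathcal H$, from zero, for training time $\tau$. Define
$$\Theta(b)=b^{-(h+2\nu)}\Big(\frac\ell b\Big)^{\kappa h},\qquad
\kappa=\begin{cases}n-1,&\alpha>0,\\[1mm] \dfrac{n(n-1)}{2n-1},&\alpha=0.\end{cases}$$

**Theorem 2.** *Let $\tau=\Theta(b)$, where $b=N^{-c}\le\ell$ and $c>0$.*

*(a) If $c>1/h$, the model memorizes.*

*(b) If $c<1/h$, the model generalizes.*

*(c) If $\alpha>0$, then $\sup_{p\in\mathcal P_\beta}\mathbb E\,\mathrm{TV}(P_{\rm gen},p)\lessapprox b^\beta+(Nb^h)^{-1/2}$.*

*(d) If $\alpha>0$, $\beta<h/2$ and $c<1/(2\beta+h)$, this supremum is at least $b^\beta N^{-o(1)}$.*

The proof is in Appendices A.5 and A.6. The memorization time is thus
$$\tau_{\rm mem}=\Theta(r)=N^{1+2\nu/h}\,(N\ell^h)^{\kappa}.$$
The first factor is the first-order baseline. For large $h$ it is close to the linear law of [8, 9]. The second factor is the effect of the order.

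The time $\Theta(b)$ is $b^{-2\nu}$ times the number of cells of side $b$ that the network's inputs occupy when $\sigma_t=b$. Auxiliary variables multiply this number. For $\alpha=0$ they spread only through the dynamics, over the scales $t^{1/2},\dots,t^{n-3/2}$, which produces the fractional exponent. The theorem also holds at infinite training time with weight decay $1/\tau$.

### 3.3 At low temperature the delay does not slow generalization

The minimax rate over $\mathcal P_\beta$ is $b_*^\beta$, where $b_*=N^{-1/(2\beta+h)}$; the lower bound is the classical hypercube argument [23]. By Theorem 2, every order with $\alpha>0$ attains this rate up to logarithms. For $\ell=1$, however, raising the order postpones accuracy as well as memorization. Cooling removes this cost, because the factor $(\ell/b)^{\kappa h}$ acts only at scales below $\ell$.

**Corollary 3.** *Let $\alpha>0$, $\ell=b_*$ and $\tau_0=N^{(h+2\nu)/(2\beta+h)}$. For every fixed $\theta$ with $\tau=N^\theta\ge\tau_0$,*
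$$\sup_{p\in\mathcal P_\beta}\mathbb E\,\mathrm{TV}(P_{\rm gen},p)\lessapprox N^{-\beta/(2\beta+h)}\,(\tau/\tau_0)^{1/(2n)}.$$
*If $\beta<h/2$, the standard model ($n=\ell=1$) misses the minimax rate by a power of $N$ whenever $1<N^\theta<\tau_0$.*

Indeed, $\tau/\tau_0=(b_*/b)^{nh+2\nu}$, and the bound in (c) is at most $2b_*^\beta(b_*/b)^{h/2}$. The second claim is (d). Consequently, for any $A,\delta>0$, a large enough order keeps the error within a factor $N^\delta$ of minimax for all $\tau_0\le N^\theta\le N^A$.

The table lists the exponents of $N$ in the two training times.

| Model | Minimax accuracy | Memorization |
|---|---|---|
| First order, $\ell=1$ | $\frac{h+2\nu}{2\beta+h}$ | $1+\frac{2\nu}h$ |
| HOLD, $\alpha=0$, $\ell=1$ | not determined | $1+\frac{2\nu}h+\frac{n(n-1)}{2n-1}$ |
| HOLD, $\alpha>0$, $\ell=1$ | $\frac{nh+2\nu}{2\beta+h}$ | $n+\frac{2\nu}h$ |
| HOLD, $\alpha>0$, $\ell=b_*$ | $\frac{h+2\nu}{2\beta+h}$ | $1+\frac{2\nu}h+\frac{2\beta(n-1)}{2\beta+h}$ |

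### 3.4 No filter with the same number of states has better exponents

For $\alpha>0$, the filter enters Theorem 1 only through its roll-off $d\le n$. It enters Theorem 2 only through its number of states $n$. HOLD therefore attains the best threshold in both theorems, and the placement of its poles changes neither exponent.

The two mechanisms are distinct. Take $F=-I$ and $G=\sqrt2I$, so that the auxiliary variables are decoupled noise. This process has the full delay of Theorem 2 and none of the protection of Theorem 1.

## 4 Conclusion

Raising the order reduces memorization in two ways. Momentum converts finite time resolution into spatial averaging, and auxiliary variables raise the cost of learning fine scales. The second effect suggests lowering the temperature to the statistically useful resolution before raising the order.

Our results have several limitations. The dimension is fixed while $N$ grows, so the exponents are not numerical predictions for the image experiments of [1]. We use the continuous-time stochastic sampler, with clipping and a supplied linear term. We do not describe the behavior exactly at either threshold. Finally, Theorem 2 concerns kernels, and a network that learns the projection $a_t^Tu$ may lose that delay. Theorem 1 places no restriction on how the network depends on the state.

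## Appendix A: Technical Proofs

A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. Write $\bar t=\min(t,1)$, $\bar\sigma=\min(\sigma,1)$ and $\tilde\sigma=|m_t|\sigma_t$. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$. Fix $0<\eta<\min(\nu,1)$ and a smooth radial cutoff $0\le\chi\le1$ that equals $1$ on the unit ball and vanishes outside radius $2$. We often drop the index $t$.

### A.1 Geometry of the forward process

**Lemma 1.**

*(a) We have $(\sigma^2)'=a^T\Gamma a$, $\ a'=-(F^T+\Pi\Gamma)a$ and $\Pi'=-\Pi F-F^T\Pi-\Pi\Gamma\Pi$. Moreover $2(\log\sigma)'+\operatorname{tr}(\Pi\Gamma)\lesssim1/\bar t$.*

*(b) We have $\sigma_t\asymp\ell t^{d-1/2}$ for $t\le1$. For all $t$, $\tilde\sigma\asymp\min(\sigma,\ell)$ and $|a||m|\lesssim1$. If $\alpha>0$, then $\ell^2\Pi_t$ is bounded and $a_t\to e_1$ as $t\to0$.*

*(c) The map $u\mapsto(|m|y,w)$ and its inverse are uniformly bounded. In suitable orthonormal coordinates, $w$ has independent blocks $w_j\sim\mathcal N(0,\varsigma_j^2I)$, $1\le j<n$. Here $\varsigma_j\asymp\ell$ if $\alpha>0$, and $\varsigma_j\asymp\ell\,\bar t^{\,j-1/2}$ if $\alpha=0$. In particular,*
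$$\varsigma_j\gtrsim\tilde\sigma,\qquad \prod_j(\varsigma_j/\tilde\sigma)\asymp(\ell/\tilde\sigma)^\kappa.\tag{3}$$

*Proof.* (a) Differentiate, using $m'=Fm$ and $\Sigma'=F\Sigma+\Sigma F^T+\Gamma$. The last expression equals $\operatorname{tr}(\Sigma^{-1}\Gamma)=(\log\det\Sigma)'-2\operatorname{tr}F$. It is $O(1/t)$ near zero because $\det\Sigma_t$ is analytic and not identically zero. It is bounded for $t\ge1$ because $\Sigma_t\asymp\ell^2I$ there.

(b) We first show that $\tilde\sigma^2\asymp\lambda_{\min}(\Sigma)$ and find the order of $\sigma$. Only small $t$ needs an argument, and by scaling we may take $\ell=1$.

Suppose $\alpha>0$. Then $n-1$ eigenvalues of $\Sigma_t$ tend to $\alpha$. The remaining eigenvector tends to $e_1$, as does $m_t$, so $\sigma^2\asymp\lambda_{\min}$. Since $\sigma^2$ is the least variance of a linear unbiased estimate of $x_0$,
$$\sigma_t^2=\min_{z\perp e_1}\Big\{\alpha|z|^2+\int_0^t|(e_1+z)^Te^{-Ft'}G|^2dt'\Big\}.$$
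At $z=0$ the integral is some $J\asymp t^{2d-1}$. For general $z$ it is at least $J/2-Ct|z|^2$. Hence $\sigma^2\asymp t^{2d-1}$.

For HOLD with $\alpha=0$, we have $(e^{Ft}e_n)_i=c_it^{n-i}(1+O(t))$ with $c_i\ne0$. Thus $\Sigma_t=D_t(H+O(t))D_t$, where $D_t=\operatorname{diag}(t^{n-i+1/2})$ and $H$ is a positive definite Gram matrix of monomials. The eigenvalues have orders $t,t^3,\dots,t^{2n-1}$, and $\sigma^{-2}\asymp|D_t^{-1}m|^2\asymp t^{-(2n-1)}$.

In both cases $|a|^2\lambda_{\min}\le a^T\Sigma a=\sigma^2$ gives $|a||m|\lesssim1$. For $\alpha>0$, the relations $a^T\Sigma a\to0$ and $a^Tm=1$ give $a\to e_1$. Also $\Pi=P(P^T\Sigma P)^{-1}P^T$, where the columns of $P$ are an orthonormal basis of $m^\perp$, and $P^T\Sigma P\to\alpha I$.

(c) Since $w\in a^\perp$, $a^Tm=1$ and $|a||m|\lesssim1$, the angle between $m$ and $a^\perp$ is bounded below. This proves the first claim. The variances $\tilde\sigma^2,\varsigma_j^2$ of the new coordinates are therefore comparable to the eigenvalues of $\Sigma$ found above. ∎

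The function $\sigma_t$ increases strictly from $0$ to $\infty$, so we also use it to index time. By (a), $\log\sigma_T\lessapprox1$.

### A.2 From score errors to generated samples

Define
$$\hat{\mathcal E}(\sigma_1)=\mathbb E\int_{\sigma_1}^{\sigma_T}\|f_t-\hat\zeta_\sigma\|^2_{\hat p_t}\,d\log\sigma,\qquad
\mathcal E(\sigma_0,\sigma_1)=\mathbb E\int_{\sigma_0}^{\sigma_1}\|[f_t]-\zeta_\sigma\|^2_{p_t}\,d\log\sigma .$$

**Lemma 2.** *Let $r\le\sigma_1\le1$, and let $\sigma_0=rN^{-\delta}$ with $\delta>0$.*

*(a) $\displaystyle\mathbb E\int_{\sigma_1}^\infty\|\hat\zeta_\sigma-\zeta_\sigma\|^2_{\hat q_\sigma}d\log\sigma\le\mathbb E\,\mathrm{KL}(\hat q_{\sigma_1}\|q_{\sigma_1})\lessapprox(N\sigma_1^h)^{-1}$.*

*(b) If $\hat{\mathcal E}(\sigma_0)\to0$, the model memorizes.*

*(c) If $\hat{\mathcal E}(\sigma_1)+(N\sigma_1^h)^{-1}+\mathcal E(\sigma_0,\sigma_1)$ is at most a negative power of $N$, the model generalizes.*

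*(d) $\mathbb E\,\mathrm{TV}(P_{\rm gen},p)\lessapprox\big(\hat{\mathcal E}(\sigma_1)+(N\sigma_1^h)^{-1}+\mathcal E(0,\sigma_1)\big)^{1/2}$.*

*Proof.* (a) The first inequality is de Bruijn's identity for relative entropy, integrated in $\sigma$. For the second, write the expected divergence as $\mathbb E\log(\hat q/q)(X_1+\sigma_1Z)$. Jensen's inequality in $X_2,\dots,X_N$ bounds it by $\int q\log\big(1+1/(N\sigma_1^hq)\big)$. On $|y|\le R$, use $\log(1+z)\le z$. The rest is negligible because $q$ is comparable to a Gaussian.

(b)–(d) Let $Y_t=a_t^Tu_t$ along the sampler. By Lemma 1(a) the linear drifts cancel, and $Y_0=\lim_{t\to0}Y_t$ satisfies
$$Y_0-Y_t=2\int_0^{\sigma_t}[f]\,d\sigma+\mathcal N(0,\sigma_t^2I).$$
Thus $|Y_0-Y_t|\le3R\sigma_t$ outside an event of negligible probability.

We check that $Y_0$ is the final position. By Itô's formula, the drift of $u^T\Pi u$ in reverse time is
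$$-u^T\Pi\Gamma\Pi u+2\sigma^{-1}u^T\Pi\Gamma a[f]+h\operatorname{tr}(\Pi\Gamma)\ \le\ R^2\sigma^{-2}a^T\Gamma a+h\operatorname{tr}(\Pi\Gamma)\ \lesssim\ R^2/\bar t.$$
So $\mathbb E\,u^T\Pi u=O(\log(1/t))$ for fixed $N$. The first block of $u-mY=\Sigma\Pi u$ has squared norm at most $\Sigma_{11}\,u^T\Pi u$, and $\Sigma_{11}=O(t)$. Hence the position converges in probability to $Y_0=X_{\rm gen}$.

Next compare the sampler with the exact reversal of the forward process started from $p$. By Girsanov's theorem, used as in [19], their relative entropy from a common initial law is at most
$$\tfrac12\int\sigma^{-2}a^T\Gamma a\,\|[f_t]-\zeta\|^2_{p_t}\,dt=\int\|[f_t]-\zeta\|_{p_t}^2\,d\log\sigma.$$
This extends to intervals ending at zero by monotone convergence. The same bound holds with hats. There the clipping may be dropped at negligible cost, since it is 1-Lipschitz and $\hat\zeta$ is a conditional expectation of $-Z$. The initialization error at time $T$ is also negligible.

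For (b), Pinsker's inequality couples the sampler with the empirical process at $\sigma_0$. When the coupling succeeds, the output is within $4R\sigma_0$ of the underlying training point, apart from a negligible event.

For (c) and (d), follow the empirical process down to $\sigma_1$. Then switch to the population process, at cost $\mathrm{TV}(\hat p_t,p_t)=\mathrm{TV}(\hat q_{\sigma_1},q_{\sigma_1})$, which (a) controls. Follow it down to $\sigma_0$ for (c), and to zero for (d). ∎

### A.3 Smooth versions of the scores

**Lemma 3.** *There are functions $\hat g_\sigma$ and $g_\sigma$, the latter deterministic, supported in $|y|\le2R(1+\sigma)$, such that $\mathbb E\|\hat g_\sigma-\hat\zeta_\sigma\|^2_{\hat q_\sigma}$ and $\|g_\sigma-\zeta_\sigma\|^2_{q_\sigma}$ are negligible. For each fixed $k\ge0$,*
$$|\nabla^k\hat g_\sigma|\lessapprox\sigma^{-k},\qquad|\sigma\partial_\sigma\hat g_\sigma|\lessapprox1,\qquad|\nabla^kg_\sigma|\lessapprox\bar\sigma^{\min(\beta,k+1)}\sigma^{-k}.$$
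*Moreover $|\zeta_\sigma(y)|\lesssim\sigma^{\min(\beta,1)}(1+|y|)$ for $\sigma\le1$.*

*Proof.* We regularize the denominator, as in [20]. Put $Q(y)=\sum_ie^{-|y-X_i|^2/2\sigma^2}$ and
$$\hat g_\sigma=\chi\Big(\frac y{R(1+\sigma)}\Big)\,\sigma\nabla\log\big(Q+e^{-R^2}\big).$$
Applying $\sigma\nabla$ and $\sigma\partial_\sigma$ to a term of $Q$ multiplies it by a polynomial in $z=(y-X_i)/\sigma$. Splitting at $|z|=2R$ shows that all such derivatives of $Q$ are $\lessapprox Q+e^{-R^2}$. This gives the bounds on $\hat g$.

At $y=X_i+\sigma Z$ with $|X_i|,|Z|\le R$, we have $|\hat g-\hat\zeta|\le e^{-R^2/2}|\hat\zeta|$. Elsewhere use $|\hat g|\le|\hat\zeta|$ and $\mathbb E|\hat\zeta|^4\lesssim1$.

For the population, $q_\sigma$ is the $\mathcal N(0,(1+\sigma^2)I)$ density multiplied by
$$\rho_\sigma(y)=\mathbb E\,\rho\Big(\frac y{1+\sigma^2}+\frac{\sigma Z}{\sqrt{1+\sigma^2}}\Big)\in[1/M,M].\tag{4}$$
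For $j\ge1$, Gaussian smoothing gives $|\nabla^j\rho_\sigma|\lesssim\sigma^{-(j-\beta)_+}$ when $\sigma\le1$, and $|\nabla^j\rho_\sigma|\lesssim\sigma^{-2j}$ when $\sigma\ge1$. The chain rule gives the same bounds for $\log\rho_\sigma$. To obtain $g_\sigma$, multiply $\zeta_\sigma=-\sigma y/(1+\sigma^2)+\sigma\nabla\log\rho_\sigma$ by the same cutoff. ∎

### A.4 Proof of Theorem 1

**Tracking the empirical process.** Under $\mathbb E\hat p_t=p_t$, the event $|u|>R$ is negligible. For $|u|\le R$, Lemmas 1 and 3 give
$$\Big|\frac d{dt}\hat g_{\sigma_t}(a_t^Tu)\Big|\lessapprox\frac{|a_t|}{\sigma_t}+\frac1{\bar t}\lesssim\frac1{\bar\sigma_t}+\frac1{\bar t}.$$
Within a block this function therefore varies by $\lessapprox\varepsilon(1+t/\bar\sigma)\lessapprox\varepsilon\bar\sigma^{-hc_*}$.

Its value at one fixed time of the block is a competitor in the minimization. Also $d\log\sigma\lesssim dt/\bar t$, and $\bar t$ varies by at most a factor $2$ on a block. Summing over blocks gives
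$$\hat{\mathcal E}(\sigma)\lessapprox\varepsilon^2\sigma^{-2hc_*}\tag{5}$$
whenever $\sigma$ is a fixed negative power of $N$. If $c>c_*$, take $\sigma=rN^{-\delta}$ with $\delta$ small and apply Lemma 2(b).

**Averaging at small noise.** Now let $c<c_*$, so that $d\ge2$. Take
$$\sigma_1=N^{-\delta},\qquad\sigma_0=rN^{-\delta},\qquad0<\delta<\min\{c,\,(c_*-c)/(h+6)\}.$$
By (5), the first two terms in Lemma 2(c) are polynomially small. It remains to bound $\mathcal E(\sigma_0,\sigma_1)$.

Fix $t$ with $\sigma=\sigma_t\in[\sigma_0,\sigma_1]$, and let $I$ be its block. For fixed $u$, put $y(t')=a_{t'}^Tu$. Call $u$ *typical* if
$$|u|\le R,\qquad q_\sigma(y(t))\ge N^{-\delta},\qquad|\dot y_1(t)|\ge N^{-\delta},$$
where $y_1$ is the first coordinate.

Since $\Gamma e_1=0$, Lemma 1 gives $a_t'\to-F^Te_1$ as $t\to0$. This vector is not a multiple of $e_1$, since otherwise $e_1^TF^jG=0$ for all $j$. As $\alpha>0$, the variable $\dot y_1(t)$ has, under $p_t$, an independent Gaussian component with variance bounded below. Hence atypical points have $p_t$-probability $\lessapprox N^{-\delta}$.

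Fix a typical $u$. By Lemma 1, $a'$, $a''$ and $\Pi'$ are bounded near zero. The block has length $\asymp\varepsilon t$. So throughout $I$,
$$|\dot y_1(t')|\ge\tfrac12N^{-\delta},\qquad q_{\sigma_{t'}}(y(t'))\gtrsim N^{-\delta},\qquad W_{t'}(u)\asymp W_t(u).$$
Let $\varpi$ be the probability density on $I$ proportional to $W_{t'}(u)$; then $\varpi\lesssim1/(\varepsilon t)$. By (2), the minimizer is $f(u)=A_1/A_0$, where
$$A_0=\int_I\hat q_{\sigma_{t'}}(y(t'))\,\varpi(t')\,dt',\qquad A_1=\int_I\sigma_{t'}\nabla\hat q_{\sigma_{t'}}(y(t'))\,\varpi(t')\,dt'.$$

Each of these has the form $N^{-1}\sum_iK(X_i)$, with
$$|K(x)|\lesssim\frac1{\varepsilon t\,\sigma^h}\int_Ie^{-|y(t')-x|^2/C\sigma^2}dt'.$$
Thus $\int|K|\lesssim1$. Since $y_1$ is monotone with speed at least $N^{-\delta}/2$, we also have $\sup|K|\lesssim N^\delta\sigma^{1-h}/(\varepsilon t)$. The density $p$ is bounded and $\sigma/t\asymp\sigma^{hc_*}$. Both variances are therefore at most a constant times
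$$\frac{N^{\delta}\,\sigma^{hc_*}}{\varepsilon N\sigma^h}\le N^{c-c_*+(h+1)\delta}\le N^{-5\delta}.$$

By Chebyshev's inequality, $A_0$ and $A_1$ are within $N^{-2\delta}$ of their means with probability $1-O(N^{-\delta})$. We have $\mathbb EA_0\gtrsim N^{-\delta}$, and Lemma 3 gives $|\mathbb EA_1|\lessapprox\sigma^{\min(\beta,1)}\mathbb EA_0$. On that event, $|f(u)|\lessapprox N^{-\delta\min(\beta,1)}$.

In all remaining cases use $|[f]|\le R$. Since also $\|\zeta_\sigma\|_{p_t}\lesssim\sigma^{\min(\beta,1)}$,
$$\mathcal E(\sigma_0,\sigma_1)\lessapprox N^{-\delta}+N^{-2\delta\min(\beta,1)}.$$
Lemma 2(c) completes the proof. ∎

### A.5 Three lemmas on kernel training

Fix $t$. Put $\lambda=1/\tau$ and $\|V\|_*^2=\|V\|^2_{\hat p_t}+\lambda\|V\|_{\mathcal H}^2$. The first lemma is standard spectral regularization [21].

**Lemma 4.** *For every $f^\circ\in\mathcal H$,*
$$\|f_t-\hat\zeta\|_{\hat p_t}\le\|f^\circ-\hat\zeta\|_{\hat p_t}+\sqrt\lambda\,\|f^\circ\|_{\mathcal H},\tag{6}$$
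$$\|f_t-f^\circ\|_*\le2\sup_{\|V\|_*\le1}\langle\hat\zeta-f^\circ,V\rangle_{\hat p_t}+\sqrt\lambda\,\|f^\circ\|_{\mathcal H}.\tag{7}$$
*Also $\|f_t\|_\infty\lesssim\tau\sigma^\eta$.*

*Proof.* Let $\iota:\mathcal H\to L^2(\hat p_t)$ be the inclusion and $S=\iota^*\iota$. Then $f_t=\Lambda(S)\iota^*\hat\zeta$, where $\Lambda(z)=(1-e^{-\tau z})/z$. This function satisfies
$$0\le z\Lambda\le1,\qquad\lambda\Lambda\le1,\qquad(z+\lambda)(1-z\Lambda)^2\le\lambda.$$
So does $1/(z+\lambda)$, which covers weight decay. Inequalities (6) and (7) follow from
$$\hat\zeta-\iota f_t=\big(1-\iota\iota^*\Lambda(\iota\iota^*)\big)(\hat\zeta-\iota f^\circ)+\iota\big(1-S\Lambda(S)\big)f^\circ,$$
$$f_t-f^\circ=\Lambda(S)\iota^*(\hat\zeta-\iota f^\circ)-\big(1-S\Lambda(S)\big)f^\circ.$$
Finally $\mathcal H\subset C^\eta$, so in the coordinates $(y,w)$,
$$\langle\hat\zeta,V\rangle_{\hat p_t}=-\mathbb E\,Z\cdot\big(V(x_0+\sigma Z,w)-V(x_0,w)\big)\lesssim\sigma^\eta\|V\|_{\mathcal H}.$$
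Hence $\|f_t\|_\infty\lesssim\|f_t\|_{\mathcal H}\lesssim\tau\sigma^\eta$. ∎

The next lemma bounds the cost of representing a function of $y$ alone. With $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$, let
$$\Psi_t(\omega)=\langle\omega\rangle^{h+2\nu}\prod_j(1+\varsigma_j\langle\omega\rangle)^h.$$

**Lemma 5.** *For $\Phi:\mathbb R^h\to\mathbb R^h$, let $\Phi^\sharp$ be the Fourier transform of $\Phi(\cdot/|m|)$. There is a function $\mathsf E\Phi(y,w)$, equal to $\Phi(y)$ whenever $|w_j|\le R\varsigma_j$ for all $j$, such that*
$$\|\mathsf E\Phi(\cdot,w)\|_{L^2}\le\|\Phi\|_{L^2},\qquad\|\mathsf E\Phi\|_{\mathcal H}^2\lessapprox\int|\Phi^\sharp|^2\Psi_t.$$
*In particular,*
$$\|\mathsf E\hat g_\sigma\|^2_{\mathcal H}\lessapprox\Theta(\tilde\sigma),\qquad\|\mathsf Eg_\sigma\|_{\mathcal H}^2\lessapprox1+\Theta(\tilde\sigma)\,\tilde\sigma^h\,\bar\sigma^{2\beta-h}.\tag{8}$$

*Proof.* By Lemma 1(c), we may compute Sobolev norms in the coordinates $(|m|y,w)$. Define $\mathsf E\Phi$ by its Fourier transform in the first variable:
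$$\Phi^\sharp(\omega)\prod_j\chi(w_j/D_j),\qquad D_j=R\big(\varsigma_j+\langle\omega\rangle^{-1}\big).$$
The first two properties are immediate. Since $D_j\ge\langle\omega\rangle^{-1}$, transforming in $w$ bounds the squared $H^s$ norm by $C\int|\Phi^\sharp|^2\langle\omega\rangle^{2s}\prod_jD_j^h$. This is the stated bound.

By (3),
$$\Psi_t(\omega)\lesssim1+\Theta(\tilde\sigma)\big(|\tilde\sigma\omega|^{2\lfloor h/2\rfloor}+|\tilde\sigma\omega|^{2\lceil s\rceil}\big).$$
In the variable $|m|y$, the functions of Lemma 3 have supports of volume $\lessapprox(\tilde\sigma/\bar\sigma)^h\lesssim1$. Plancherel's theorem and their derivative bounds give (8), because $\lfloor h/2\rfloor+1\ge\beta$. ∎

In our applications $\|\mathsf E\Phi\|_\infty\lesssim\|\mathsf E\Phi\|_{\mathcal H}$ is at most polynomial in $N$. The set where some $|w_j|>R\varsigma_j$ therefore contributes negligibly to all errors.

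The last lemma is a weighted sampling inequality, in the spirit of [22]. Let $b'\ge r$ be a fixed negative power of $N$. Tile $\mathbb R^h$ by cubes of side $b'$. Let $\Omega$ be the union of those cubes that contain a point with $p\ge R^2/(Nb'^h)$. Then $\operatorname{vol}\Omega\lessapprox1$ and $p(\Omega^c)\lessapprox1/(Nb'^h)$. Define the deterministic Hilbert norm
$$\|\Phi\|_\Omega^2=\int_\Omega|\Phi|^2p+b'^{2s}\|\Phi\|^2_{H^s(\mathbb R^h)}.$$

**Lemma 6.** *For $x\in\Omega$, we have $p(x)|\Phi(x)|^2\lesssim b'^{-h}\|\Phi\|_\Omega^2$. Outside an event of negligible probability, all $\Phi$ satisfy*
$$\|\Phi\|_\Omega^2\lesssim\|\Phi\|^2_{\hat p}+b'^{2s}\|\Phi\|_{H^s}^2.$$

*Proof.* The set $\Omega$ lies within radius $O(\sqrt R)$, so $p$ varies by a bounded factor on each of its cubes $Q$. The scaled Sobolev embedding reads
$$b'^h\Big(\sup_Q|\Phi|^2+b'^{2\eta}|\Phi|_{C^\eta(Q)}^2\Big)\lesssim\int_Q|\Phi|^2+b'^{2s}|\Phi|^2_{H^s(Q)},$$
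where $|\cdot|_{C^\eta}$ and $|\cdot|_{H^s}$ are the top-order seminorms. Multiply by $\sup_Qp\lesssim1$ and sum over $Q\subset\Omega$:
$$\sum_Qp(Q)\Big(\sup_Q|\Phi|^2+b'^{2\eta}|\Phi|_{C^\eta(Q)}^2\Big)\lesssim\|\Phi\|_\Omega^2.$$
This proves the first claim.

Split each $Q$ into $J^h$ equal cubes $Q'$, with $J$ fixed. Since $Np(Q')\gtrsim R^2$, Chernoff's bound shows that, outside a negligible event, every $Q'$ contains at least $Np(Q')/2$ training points. Comparing $\Phi$ on $Q'$ with its values at these points gives
$$\int_\Omega|\Phi|^2p\le4\|\Phi\|_{\hat p}^2+CJ^{-2\eta}\|\Phi\|^2_\Omega.$$
Choose $J$ large enough to absorb the last term. ∎

### A.6 Proof of Theorem 2

**Part (a).** Choose $\sigma_0=rN^{-\delta}$ with $0<\delta<c-1/h$. For $\sigma\ge\sigma_0$ we have $\tilde\sigma\gtrsim\sigma_0$. Apply (6) with $f^\circ=\mathsf E\hat g_\sigma$. By (8),
$$\hat{\mathcal E}(\sigma_0)\lessapprox\Theta(\sigma_0)/\Theta(b)\le(b/\sigma_0)^h,$$
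which is a negative power of $N$. Lemma 2(b) applies.

From now on $c<1/h$, since (c) is trivial otherwise.

**Large noise.** For $\sigma\ge b$, apply (6) with the deterministic function $f^\circ=\mathsf Eg_\sigma$. The function $z^h\Theta(z)$ is decreasing, $\tilde\sigma\gtrsim b$, and $2\beta\le h$. So (8) gives
$$\lambda\|f^\circ\|_{\mathcal H}^2\lessapprox\lambda+b^h\bar\sigma^{2\beta-h}\lesssim b^{2\beta}.$$
Also $\mathbb E\|f^\circ-\zeta\|_{\hat p_t}^2=\|f^\circ-\zeta\|_{p_t}^2$ is negligible. With Lemma 2(a),
$$\hat{\mathcal E}(b)\lessapprox b^{2\beta}+(Nb^h)^{-1}.\tag{9}$$

**Small noise.** Let $\sigma_0\le b$ be a fixed negative power of $N$. Put
$$b'=b\,(\sigma_0/b)^{(n-1-\kappa)h/2s},$$
and suppose that $b'\ge r$. We prove
$$\mathcal E(\sigma_0,b)\lessapprox b^{2\beta}+(Nb'^h)^{-1}.\tag{10}$$
Fix $\sigma\in[\sigma_0,b]$. Then $t\lesssim1$ and $|m|\asymp1$.

*Step 1: a comparison function.* Let $g^\circ$ be the Fourier truncation of $g_\sigma$ to $|\omega|\le1/b$, and let $f^\circ=\mathsf Eg^\circ$. With $k=\lceil\beta\rceil-1$, Lemma 3 gives $\|\nabla^kg_\sigma\|_{L^2}\lessapprox b^{\beta-k}$. The $\varsigma_j$ are nondecreasing in $t$ up to constants. So (3), applied at noise level $b$, gives $\Psi_t(\omega)\lesssim1+\Theta(b)|b\omega|^{2k}$ for $|\omega|\lesssim1/b$. Since $q_\sigma$ is bounded,
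$$\|f^\circ-\zeta\|_{p_t}^2+\lambda\|f^\circ\|^2_{\mathcal H}\lessapprox b^{2\beta}.\tag{11}$$

*Step 2: auxiliary variables force smoothness in $y$.* For $V\in\mathcal H$, put $V_{z,w}(x)=V(x+\sigma z,w)$. The density of $w$ is at most $\prod_j\varsigma_j^{-h}$, so Plancherel's theorem gives
$$\mathbb E_{Z,w}\|V_{Z,w}\|^2_{H^s(\mathbb R^h)}\lesssim\|V\|_{\mathcal H}^2\prod_j\varsigma_j^{-h}.$$
By (3), $\lambda\prod_j\varsigma_j^h\asymp b^{2s}(\sigma/b)^{(n-1-\kappa)h}\ge b'^{2s}$. Apply Lemma 6 to each $V_{z,w}$ and average. On the event of that lemma,
$$\mathbb E_{Z,w}\|V_{Z,w}\|_\Omega^2\lesssim\|V\|_*^2\qquad\text{for all }V\in\mathcal H.\tag{12}$$

*Step 3: the supremum in (7).* Put $\psi_{z,w}=-z-f^\circ_{z,w}$. Then
$$\langle\hat\zeta-f^\circ,V\rangle_{\hat p_t}=\mathbb E_{Z,w}\int\psi_{Z,w}\cdot V_{Z,w}\,d\hat p.$$
Split $\hat p=1_\Omega(\hat p-p)+1_{\Omega^c}\hat p+1_\Omega p$, and take $\|V\|_*\le1$.

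For the first part, let $\Delta_{z,w}$ be the norm of the functional $\Phi\mapsto\int_\Omega\psi_{z,w}\cdot\Phi\,d(\hat p-p)$ with respect to $\|\cdot\|_\Omega$. This functional is a centered average of iid elements of a Hilbert space. By Lemmas 5 and 6,
$$\mathbb E\Delta_{z,w}^2\lesssim\frac1{Nb'^h}\int_\Omega|\psi_{z,w}|^2dx\lessapprox\frac{1+|z|^2}{Nb'^h}.$$
By (12), the first part is at most $C(\mathbb E_{Z,w}\Delta_{Z,w}^2)^{1/2}$.

The second part is at most $\big(\mathbb E_{Z,w}\int_{\Omega^c}|\psi_{Z,w}|^2d\hat p\big)^{1/2}$. Its expected square is $\lessapprox p(\Omega^c)+b^{2\beta}$, by (11) and the Gaussian tails of $Z$ and $\zeta$.

For the third part, let $X\sim p$ and $Y=X+\sigma Z$. It equals
$$\mathbb E\big[1_\Omega(X)(\zeta-f^\circ)\cdot V\big]-\mathbb E\big[\operatorname{Cov}(1_\Omega(X),Z\mid Y)\cdot V\big].$$
The first term is $\lessapprox b^\beta$ by (11) and (12). For the second, the conditional density of $Z$ given $Y$ is at most $M^2$ times a Gaussian density of variance at most one. So the covariance has norm at most $C\sqrt{\pi(1-\pi)}$, where $\pi=\mathbb P(X\in\Omega\mid Y)$. By Cauchy–Schwarz and (12), this term is at most
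$$C\,p(\Omega^c)^{1/2}\big(\mathbb E\,1_\Omega(X)|V|^2\big)^{1/2}\lesssim p(\Omega^c)^{1/2}.$$

*Step 4: the population error.* By (7) and Steps 1 and 3, the expectation of $\|f_t-f^\circ\|_*^2$ on the event of Lemma 6 is $\lessapprox b^{2\beta}+(Nb'^h)^{-1}$. By (11) and (12), the same bound holds for the squared error of $[f_t]$ on $\{X\in\Omega\}$. On $\{X\notin\Omega\}$, and on the exceptional event, use $|[f_t]|\le R$. Integrating in $\log\sigma$ proves (10).

**Part (b).** Take $\sigma_0=rN^{-\delta}$. The exponent in the definition of $b'$ lies in $[0,1)$, and $b/r$ is a positive power of $N$. So $b'\ge rN^\delta$ when $\delta$ is small. Now apply (9), (10) and Lemma 2(c) with $\sigma_1=b$.

**Part (c).** Here $\kappa=n-1$, so $b'=b$ for every $\sigma_0$. By Lemmas 3 and 4,
$$\mathcal E(0,\sigma_0)\lesssim\tau^2\sigma_0^{2\eta}+\sigma_0^{2\min(\beta,1)}.$$
This is at most $1/N$ for $\sigma_0=N^{-A}$ with $A$ large. Combine (9), (10) and Lemma 2(d).

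**Part (d).** Let $b_1=bN^{-\delta}$ and $A=c_0b_1^\beta$, and take
$$p(x)=\varphi(x)+A\,\chi(x)\sin(x_1/b_1).$$
For a small constant $c_0$, this density belongs to $\mathcal P_\beta$ and $\mathrm{TV}(p,\varphi)\asymp A$. We show that the model trained on $p$ generates a law much closer to $\varphi$ than that.

Repeat the proof of (c) with $\varphi\in\mathcal P_{h/2}$ as the reference law, building the comparison functions from its score. Since $p\asymp\varphi$, their weighted norms are equivalent. Two additional terms appear.

First, the expected divergence in Lemma 2(a) increases by $\mathrm{KL}\big(q_b\,\|\,\mathcal N(0,(1+b^2)I)\big)$. Integrating by parts in (4) gives $|\rho_b-1|\lesssim(b_1/b)^j$ for every $j$. This term is therefore negligible.

Second, Step 3 acquires the term $\mathbb E_{Z,w}\int\psi_{Z,w}\cdot V_{Z,w}\,(p-\varphi)\,dx$. For large $N$ the support of $\chi$ lies in $\Omega$. Shifting by half a period, and interpolating between $L^2$ and $H^s$, gives
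$$\Big|\int\chi\,\Phi\,\sin(x_1/b_1)\,dx\Big|\lesssim b_1^\eta\|\chi\Phi\|_{H^\eta}\lesssim(b_1/b)^\eta\|\Phi\|_\Omega.$$
This handles the summand $-Z$ of $\psi$. For the other summand, $\|f^\circ(\cdot,w)\|_{L^2}\lessapprox\sigma\le b$, because the reference score is $-\sigma y/(1+\sigma^2)$. By (12), the additional term is $\lessapprox A(N^{-\delta\eta}+b)$.

Consequently
$$\mathbb E\,\mathrm{TV}(P_{\rm gen},\varphi)\lessapprox b^{h/2}+(Nb^h)^{-1/2}+A\big(N^{-\delta\eta}+b\big).$$
Since $\beta<h/2$ and $c<1/(2\beta+h)$, the right side is smaller than $A$ by a power of $N$ whenever $\delta$ is small. The triangle inequality then gives $\mathbb E\,\mathrm{TV}(P_{\rm gen},p)\gtrsim b^\beta N^{-\beta\delta}$. As $\delta>0$ can be arbitrarily small, (d) follows. ∎
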